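# Minimising the point and collective anomaly cost in near-linear time, with or without a known baseline

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CAPA method finds point and collective anomalies by minimising a penalised Gaussian likelihood. Its dynamic programme is quadratic when anomalies are rare, and it replaces the minimisation over the typical mean and variance by a plug-in estimate. We address both limitations. First, we solve the dynamic programme exactly in $n\,\mathrm{polylog}(n)$ time with high probability, under a local non-degeneracy condition on independent observations. The condition permits any number of changes, heavy tails, discrete data and outliers of any size. Secondly, for well-separated Gaussian anomalies, we minimise the full non-convex cost, baseline included, to accuracy $\varepsilon$ in $n\,\mathrm{polylog}(n)\log(1/\varepsilon)$ time. The minimiser is consistent even when the anomalies number $n/\mathrm{polylog}(n)$ and cover most of the data.

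*Keywords:* Branch and Bound, Concentration Functions, Dynamic Programming, Epidemic Changepoints.

## 1 Introduction

A data sequence can depart from its usual behaviour at isolated points or over whole segments. Fisch, Eckley and Fearnhead (2018) treat both cases with one penalised cost. Each anomalous segment has its own mean and variance, while the typical observations share a baseline mean and variance. Their method, CAPA, leaves two computational questions open.

The first is whether the method can be made to run in linear time. CAPA prunes the recursion of Jackson et al. (2005) in the manner of Killick et al. (2012), which is effective when changes are frequent. On stationary data, Fisch et al. observe quadratic growth. This matters in their exoplanet search, where each star is analysed at about 20,000 trial periods, few of which reveal a transit.

Functional and geometric pruning cope with rare changes in one-parameter models (Rigaill, 2015; Maidstone et al., 2017), including a one-parameter version of CAPA (Romano et al., 2026). For several parameters, Pishchagina et al. (2024) and Runge et al. (2025) give pruning rules whose speed is assessed by simulation. The latter single out joint changes in mean and variance as a difficult case. Pishchagina et al. (2023) prove a near-linear bound for the multi-parameter likelihood ratio test, but it concerns a single change and identically distributed data.

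The second question is how to minimise the cost when the baseline is unknown. The baseline couples all the typical segments, so the recursion no longer applies. CAPA substitutes the median and interquartile range, and its theory therefore restricts anomalies to length $\sqrt n$. Zhao and Yau (2019) apply gradient descent to the profile cost, which may stop at a local minimum. Juodakis and Marsland (2020) update the baseline during the recursion. Neither gives a running time for reaching the global minimum.

We prove one theorem on each question.

1. The recursion can be solved exactly in near-linear time, with no condition on the number, size or detectability of the changes. The bound holds for all baselines at once, and also for classical segmentation in mean and variance.
2. In a Gaussian epidemic model, the global minimum over baseline and segmentation can be found in near-linear time, to any accuracy. The minimiser is consistent without the $\sqrt n$ restriction.

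The first result rests on a geometric fact. A segment corresponds to a chord of the planar walk $(\sum x_t,\sum x_t^2)$. Two nearly optimal chords whose backward extensions nearly meet must nearly coincide. Such chords therefore fit into few tubes, and a planar random walk visits any one tube rarely.

The statement about chords adapts Minty's (1962) parametrisation of monotone sets and Mather's shortening lemma (Villani, 2009, Chapter 8). It plays the part that total monotonicity plays in matrix searching (Aggarwal et al., 1987). The rarity of planar returns is classical (Erdős and Taylor, 1960).

Section 2 defines the cost and Section 3 gives the algorithms. The theorems are in Section 4. They are proved in the appendix, and the lemmata in the supplementary material.

## 2 A Penalised Cost Framework for Collective Anomalies

Write $(k,m]=\{k+1,\dots,m\}$. For $\theta=(\mu,\sigma)$ and a set of times $I$, let
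$$\ell_I(\theta)=\sum_{t\in I}\Big\{\log\sigma^2+\frac{(x_t-\mu)^2}{\sigma^2}\Big\}.$$
This is minimised at $\hat\theta_I=(\hat\mu_I,\hat\sigma_I)$, with value $\mathcal C(I)=|I|(1+\log\hat\sigma_I^2)$. We write $\mathcal C(k,m)$ for $\mathcal C((k,m])$.

A *labelling* marks disjoint intervals of length at least $l\ge2$ as collective anomalies, each at cost $\mathcal C(I)+\beta$. Every other observation is labelled typical or a point anomaly. Given a baseline $\theta$, the cheaper of these two options costs
$$c(x,\theta)=\log\sigma^2+\min\{u,\ 1+\beta'+\log(\gamma+u)\},\qquad u=(x-\mu)^2/\sigma^2. \tag{1}$$
Here $\beta,\beta'>0$ and $e^{-\beta'}\le\gamma\le1$. The second option, a point anomaly, can attain the minimum only if $u\ge1$.

The optimal cost is $F(n)$, where $F(0)=0$ and
$$F(m)=\min\Big\{F(m-1)+c_m,\ \min_{0\le k\le m-l}V(k,m)\Big\},\qquad V(k,m)=F(k)+\mathcal C(k,m)+\beta. \tag{2}$$
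We allow any $c_m\in(-\infty,\infty]$. Taking $c_m=\infty$ gives classical changepoint detection. Taking $c_m=c(x_m,\theta)$ gives the *profile cost* $P(\theta)=F(n)$. CAPA evaluates $P$ at one estimate of $\theta$, whereas the full problem is to find
$$P^*=\min\{P(\theta):\mu\in\mathbb R,\ \sigma\ge\sigma_{\min}\}. \tag{3}$$
A floor $\sigma_{\min}>0$ is needed because a single typical observation could otherwise be fitted with zero variance.

The signal strength of Fisch et al. can be written as
$$\Delta(\theta,\theta')=\log\Big(1+\frac{(\sigma-\sigma')^2}{2\sigma\sigma'}+\frac{(\mu-\mu')^2}{4\sigma\sigma'}\Big)=\log\cosh d(\theta,\theta').$$
Here $d$ is the hyperbolic distance between $(\mu/\sqrt2,\sigma)$ and $(\mu'/\sqrt2,\sigma')$ in the upper half-plane. It is a metric, invariant under changes of location and scale. For adjacent intervals of equal length,
$$\mathcal C(I\cup I')-\mathcal C(I)-\mathcal C(I')=2|I|\,\Delta(\hat\theta_I,\hat\theta_{I'}). \tag{4}$$

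Running times count arithmetic operations, comparisons and evaluations of elementary functions. If $l$ consecutive observations are equal, the minimum is $-\infty$. The algorithms detect this in one pass and stop, so we disregard this case.

## 3 Inference for Collective Anomalies

### 3.1 A given baseline

Let $b=\max(l,\lceil\beta\rceil)$, and call the lengths $b,2b,4b,\dots$ *dyadic*. A *block* is an interval $(t,t+w]$ with $w$ dyadic and $t$ a multiple of $w$. A *barrier* is the union of two adjacent blocks of equal length for which (4) exceeds $3\beta$.

A *square* of dyadic side $L$ is the set of pairs $(k,m)\in[i,i+L)\times[j,j+L)$ with $m\le n$, where $i,j$ are multiples of $L$ and $j-i\in\{2L,3L\}$.

We discard whole sets of pairs using the following bound. For $k\le p<q\le m$, put
$$\mathcal C^-(k)=\min_\theta\{\ell_{(k,p]}(\theta)+\tfrac12\ell_{(p,q]}(\theta)\},\qquad \mathcal C^+(m)=\min_\theta\{\tfrac12\ell_{(p,q]}(\theta)+\ell_{(q,m]}(\theta)\}.$$
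Both can be computed in constant time from cumulative sums, and
$$\mathcal C(k,m)\ge\mathcal C^-(k)+\mathcal C^+(m). \tag{5}$$

The algorithm keeps upper bounds $U(m)$, initially infinite. To *evaluate* a pair $(k,m)$ is to replace $U(m)$ by $\min\{U(m),V(k,m)\}$, recording the best $k$.

**Algorithm 1.** For $m=1,\dots,n$, process every square with $j=m$, evaluate the pairs $(k,m)$ with $l\le m-k<2b$, and set $F(m)=\min\{F(m-1)+c_m,U(m)\}$. A square is processed in three steps.

1. **Trim.**
   - Let $\alpha$ be the least multiple of $b$ in $[i,i+L]$ such that $(\alpha,j]$ contains no barrier. If there is none, set $\alpha=i+L$.
   - Let $\omega$ be the greatest multiple of $b$ in $[j,\min(j+L,n)]$ such that $(i+L,\omega]$ contains no barrier. If there is none, set $\omega=j$.
   - Evaluate all pairs of the square with $k$ within $2b$ of $\alpha$ or $i+L$, or with $m$ within $2b$ of $j$ or $\omega$.
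2. **Refine.** The *core* is $[\alpha,i+L)\times[j,\omega)$. A *cell* of side $w$ is a non-empty intersection of the core with $[p-w,p)\times[q,q+w)$, where $p,q$ are multiples of $w$. Start with $w=L$ and the core as the only active cell. While $w>b$:
   - In each active cell, find $k^*$ minimising $F(k)+\mathcal C^-(k)$, and evaluate $(k^*,m)$ for every $m$ of the cell.
   - When this is done for all active cells, discard those in which $F(k^*)+\mathcal C^-(k^*)+\mathcal C^+(m)+\beta\ge U(m)$ for every $m$ of the cell.
   - Halve $w$ and split the surviving cells accordingly.
3. **Finish.** Evaluate all pairs in the remaining cells.

**Proposition 1.** *For all data and all $c_1,\dots,c_n$, Algorithm 1 solves (2) exactly in $O(n^2)$ time.*

### 3.2 An unknown baseline

We search over baselines by branch and bound with a one-sided curvature bound, as in Breiman and Cutler (1993). Each value of $P$ is computed by Algorithm 1.

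**Algorithm 2**, with accuracy $\varepsilon\in(0,1]$.

1. **Pilot.** For each $w=2,4,8,\dots\le n$, draw $\lceil\beta\rceil$ intervals of the form $(aw,(a+1)w]\subset(0,n]$ independently and uniformly. Among their fits $\hat\theta_I$ with $\hat\sigma_I\ge\sigma_{\min}$, let $\tilde\theta$ minimise $P$. Let $\tilde K$ be the number of collective anomalies fitted at $\tilde\theta$.
2. **Search.** Use coordinates $v=((\mu-\tilde\mu)/\tilde\sigma,\ \log(\sigma/\tilde\sigma))$. Start from the box $[-r_1,r_1]^2$, where $r_1=\min\{1,\beta\sqrt{(\tilde K+1)/n}\}$. When the active boxes have side $h$:
   - Compute $P$ at their corners, and put $\lambda_h=(\beta'+4)nh^2$.
   - If $\lambda_h\le\varepsilon$, return the best corner $\hat\theta$ seen so far, with its labelling.
   - Otherwise, discard each box whose four corner values all exceed the best corner value so far by more than $\lambda_h$. Split the others into quarters.

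**Proposition 2.** *For all data and any $\tilde\theta$, the search returns a value within $\varepsilon$ of the minimum of $P$ over the initial box. Every surviving box of side $h$ has a corner whose value is within $2\lambda_h$ of that minimum.*

## 4 Theory for Joint Changes in Mean and Variance

### 4.1 Running time for a given baseline

We require only that some noise appears regularly, on a scale comparable with the local spread of the data.

**Assumption 1.** *The observations are independent. For an integer $M\ge\max(2b,\log n)$, every $M$ consecutive times contain an interval $R$ of length $2b$ with the following property. For some $\tau>0$ and $t\in R$, which may depend on $R$,*
$$\mathbb P(\hat\sigma_R\le M\tau)\ge\frac1M,\qquad \inf_{a,a'\in\mathbb R}\mathbb P\big(|x_t-a|\ge\tau,\ |x_t-a'|\ge\tau\big)\ge\frac1M.$$

**Theorem 1.** *Under Assumption 1, with probability at least $1-n^{-10}$, Algorithm 1 runs in time $O(nM^{26})$ simultaneously for all $c_1,\dots,c_n$. The implied constant is absolute.*

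Because the bound is simultaneous, the baseline may be chosen after seeing the data. In particular, Algorithm 1 solves CAPA's own plug-in problem.

When $\beta$ and $l$ are $O(\log n)$, Assumption 1 holds with polylogarithmic $M$ in each of these cases.

- $x_t=\mu_t+\sigma_tz_t$, where $(\mu_t,\sigma_t)$ is constant on segments of length at least $2b$ and otherwise arbitrary. The $z_t$ are i.i.d. from any fixed law with at least three support points and a finite moment of some positive order.
- The same model after any observations are replaced by arbitrary fixed values, provided every $M$ consecutive times retain $2b$ consecutive clean observations from one segment.
- Any signal bounded by a power of $\log n$, plus standard Gaussian noise.

### 4.2 Global minimisation and consistency

Now let the $x_t$ be independent and Gaussian. The series consists of consecutive segments $G_0,W_1,G_1,\dots,W_K,G_K$. The *gaps* $G_k$ have parameter $\theta_0$, and the anomaly $W_k=(s_k,e_k]$ has parameter $\theta_k$. Put
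$$\Delta_k=\Delta(\theta_k,\theta_0),\qquad N=\sum_k|G_k|,\qquad L_*=\max_k|G_k|.$$

**Assumption 2.** *For constants $A,D$ and some $\rho\ge1$, which may grow with $n$:*

a) *$\beta\ge A\rho\log n$, $\ \beta/2\le\beta'\le\beta$, $\ l\le\beta$, $\ n\ge A\rho\beta^2$, and $\sigma_0/n\le\sigma_{\min}\le\sigma_0/2$.*

b) *$0<\Delta_k\le D$, and $G_{k-1}$, $W_k$, $G_k$ each have length at least $A\rho\beta^2/\Delta_k$.*

c) *$N\ge n/\rho$, and at least three quarters of the gaps have length at least $L_*/\rho$.*

d) *For every $\theta$, at most $(K+1)/2$ anomalies satisfy $|W_k|\Delta(\theta,\theta_k)\le A\beta$.*

Part d) identifies the baseline. If all anomalies shared one parameter, exchanging their role with that of the gaps would alter the total penalty by only $\beta$.

**Theorem 2.** *For every $D$ there are constants $A,C$ such that, under Assumption 2, the following hold for an event $\mathcal G$ of probability at least $1-Cn^{-2}$.*

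1. *On $\mathcal G$, Algorithm 2 returns a feasible $\hat\theta$ with $P(\hat\theta)\le P^*+\varepsilon$.*
2. *Its running time $T$ satisfies $\mathbb E[T\,\mathbf 1_{\mathcal G}]\le Cn\beta^{29}\log(n/\varepsilon)$.*
3. *On $\mathcal G$, the returned solution and every exact solution of (3) have no point anomalies and exactly $K$ collective anomalies. They satisfy*
$$|\hat s_k-s_k|+|\hat e_k-e_k|\le\frac{C\beta}{\Delta_k}\quad(1\le k\le K),\qquad d(\hat\theta,\theta_0)^2\le\frac{C\rho\log n}{L_*}.$$

For fixed $\rho$ and $\beta\asymp\log n$, the number of anomalies may range from zero to order $n/\log^2n$. They may cover a fraction $1-1/\rho$ of the data, in which case the median and interquartile range are in general inconsistent.

### 4.3 Scope

The powers of $M$ and $\beta$ are crude, and we make no claim about speed in practice. Theorem 1 is not a worst-case bound. The model of Theorem 2 is narrower than that of Theorem 1. As in the consistency theorem of Fisch et al., the cost allows point anomalies but the data contain none. For weak or irregularly spaced anomalies, Proposition 2 still certifies the minimum over the searched box, but we do not prove that the search takes near-linear time.

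## 5 Appendix: Proofs

The letters $c,C$ denote positive constants that may change between occurrences. They are absolute, except that in the proof of Theorem 2 they may depend on $D$. They never depend on $A$, which is chosen last.

### 5.1 Proof of Proposition 1

Every pair with $m-k\ge2b$ lies in a square. Indeed, at the largest dyadic $L$ with $\lfloor m/L\rfloor-\lfloor k/L\rfloor\ge2$, this difference is 2 or 3.

Suppose that $F$ is correct before time $m$, and that a finite $V(k,m)$ attains the minimum in (2). It suffices to show that $U(m)\le V(k,m)$. This is clear if the pair is evaluated. It follows from (5) if the pair lies in a discarded cell.

Otherwise the pair is outside the core and was not evaluated in the trimming step. There are two cases.

- If $k<\alpha-2b$, then $m>j+2b$ and $(\alpha-b,j]$ contains a barrier.
- If $m>\omega+2b$, then $k<i+L-2b$ and $(i+L,\omega+b]$ contains a barrier.

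In both cases, $(k,m]$ contains a barrier with at least $b$ observations on each side. Cutting at the ends and the centre of the barrier gives four admissible segments. This adds $3\beta$ to the penalty and saves more than $3\beta$, contradicting optimality.

Each square takes $O(L^2)$ time, and there are $O(n/L)$ squares of side $L$. The total is $O(n^2)$. ∎

### 5.2 Proof of Proposition 2

With $y=(x-\tilde\mu)/\tilde\sigma$, we have $u=(y-v_1)^2e^{-2v_2}$. The cost (1) is a constant plus $2v_2+\chi(u)$, where $\chi$ is concave.

On the first branch of $\chi$ we have $u\le1+\beta'+\log(1+u)$, so $u\le2\beta'+3$. On the second we have $u\ge1$. Hence $0<\chi'\le1$ and $u\chi'(u)\le2\beta'+3$. For $|v_2|\le1$, the distributional second derivatives of (1) in $v_1$ and $v_2$ are therefore at most $15$ and $8\beta'+12$.

Such upper bounds add under sums and are preserved under minima. They thus hold for $P$ after multiplication by $n$. Interpolating in each coordinate in turn shows that, on a box of side $h$, $P$ is at least its least corner value minus $(8\beta'+27)nh^2/8\le\lambda_h$.

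A box containing a minimiser is therefore never discarded, and the best corner value is within $\lambda_h$ of the minimum. Both claims follow. ∎

### 5.3 Proof of Theorem 1

Fix a square with non-empty core and $L\ge C_0b$, where $C_0$ is a large constant. Let $(\mu_\alpha,\sigma_\alpha)$ be the fit to $(\alpha,\alpha+b]$, and define
$$y_t=\frac{x_t-\mu_\alpha}{\sigma_\alpha},\qquad S_t=\sum_{\alpha<s\le t}(y_s,y_s^2).$$
On the convex set $\Omega=\{\xi\in\mathbb R^2:\xi_2>\xi_1^2\}$, let
$$\psi(\xi)=-1-\log\sigma_\alpha^2-\log(\xi_2-\xi_1^2).$$
Its Hessian is positive definite and does not depend on $\sigma_\alpha$.

The *chord* of a core pair $(k,m)$ is the affine function $\Lambda$ with $\Lambda(k)=S_k$ and $\Lambda(m)=S_m$. If its slope is $\xi$, then $\mathcal C(k,m)=-(m-k)\psi(\xi)$.

The first three lemmata are deterministic.

**Lemma 1.** *There is a fixed compact convex set $\mathcal K\subset\Omega$ containing the average of $(y_t,y_t^2)$ over each block in $(\alpha,\omega]$ of length at most $L$. For some $\xi^0\in\mathcal K$,*
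$$|S_t-S_s-(t-s)\xi^0|\le C\sqrt{b\max(b,t-s)},\qquad \alpha\le s\le t\le\omega.$$

**Lemma 2.** *Each surviving cell of side $w$ contains a pair $(k,m)$ with $F(k)<\infty$ and*
$$V(k,m)\le V(k',m)+Cbw/L\qquad\text{for all }k'\in[\alpha,i+L). \tag{6}$$

**Lemma 3.** *Let $t_0=i-L$. If the chords $\Lambda,\Lambda'$ of two such pairs satisfy $|\Lambda(t_0)-\Lambda'(t_0)|\le2\sqrt{bw}$, then $|\Lambda-\Lambda'|\le C\sqrt{bw}$ on $[\alpha,\omega]$.*

**Lemma 4.** *Fix a constant $C_1$. Under Assumption 1, the following holds with probability at least $1-n^{-10}$, for some $\kappa=O(M^{12})$. For every such square, every dyadic $w\le L$ and every chord $\Lambda$, at most $\kappa$ multiples $t$ of $w$ in $[\alpha,\omega]$ satisfy $|S_t-\Lambda(t)|\le C_1\sqrt{bw}$.*

The event in Lemma 4 does not involve $c_1,\dots,c_n$. We work on this event.

Choose a pair as in Lemma 2 from each surviving cell of side $w$. By Lemma 1, the slopes of their chords are within $C\sqrt{b/L}$ of $\xi^0$. Their values at $t_0$ therefore lie in one disc of radius $C\sqrt{bL}$. Cover it by $O(L/w)$ discs of radius $\sqrt{bw}$.

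Consider the chosen chords whose value at $t_0$ lies in one small disc, and let $\Lambda$ be one of them. By Lemma 3, all their endpoints are within $C\sqrt{bw}$ of $\Lambda$. The indices $p,q$ of a cell are within $w$ of its $k,m$. By Lemma 1, both $|S_p-\Lambda(p)|$ and $|S_q-\Lambda(q)|$ are thus at most $C_1\sqrt{bw}$. Lemma 4 leaves at most $\kappa^2$ choices of $(p,q)$.

Hence $O(\kappa^2L/w)$ cells of side $w$ survive. Each has at most four children. A child takes $O(w)$ time to refine, or $O(b^2)$ time to finish. Trimming takes $O(bL)$ time, so the square takes $O(\kappa^2L(b+\log n))$ time. This bound is trivial when $L<C_0b$ or the core is empty.

Summing over all squares gives $O(\kappa^2n(b+\log n)\log n)=O(nM^{26})$. ∎

### 5.4 Proof of Theorem 2

By equivariance, take $\theta_0=(0,1)$. Let $\bar d=\min(1,d)$ and $\delta_k=\bar d(\theta_k,\theta_0)$, so that $\delta_k^2\asymp\Delta_k$. Let $z_t$ be the standardised noise, and $\ell^\circ$ the total loss at the true parameters. We use $H$ for a true segment and $\theta_H$ for its parameter.

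Let $E$ be the event that $|x_{t+1}-x_t|\ge n^{-3}$ for all $t$, and that every interval $I$ inside a true segment $H$ satisfies
$$\Big|\sum_{t\in I}(z_t,z_t^2-1)\Big|\le C\big(\sqrt{|I|\log n}+\log n\big),\qquad \ell_I(\theta_H)-\mathcal C(I)\le C\log n\ \text{ if }|I|\ge2.$$
Bounded Gaussian densities and chi-squared Chernoff bounds give $\mathbb P(E)\ge1-Cn^{-2}$. The last inequality is also Lemma 4 of Fisch et al. (2018).

The difference $\ell_I(\theta)-\mathcal C(I)$ is $2|I|$ times a Kullback–Leibler divergence, so it is at least $c|I|\bar d(\hat\theta_I,\theta)^2$. On $E$, we therefore have
$$|I|\,\bar d(\hat\theta_I,\theta_H)^2\le C\log n\qquad\text{if }|I|\ge2, \tag{7}$$
$$\ell_I(\theta)-\ell_I(\theta_H)\ge c_0|I|\,\bar d(\theta,\theta_H)^2-C\log n\qquad\text{if }\sigma\ge n^{-4}, \tag{8}$$
$$\ell_I(\theta)-\ell_I(\theta_H)\le C|I|\,d(\theta,\theta_H)^2+C\log n\qquad\text{if }d(\theta,\theta_H)\le1. \tag{9}$$
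For $|I|\ge2$, (8) follows from (7) and the triangle inequality. For $|I|=1$ it follows from the bound on $\sigma$. Inequality (9) is a Taylor expansion.

**Lemma 5.** *On $E$, every $\theta$ with $\sigma\ge\sigma_{\min}$ satisfies*
$$P(\theta)\ge\ell^\circ+\beta K+(K+1)\big[c\min\{\beta,\ L_*\bar d(\theta,\theta_0)^2/\rho\}-C\log n\big].$$

**The pilot.** Take a power of two $w$ between $N/(8(K+1))$ and $N/(4(K+1))$. The aligned intervals of length $w$ inside gaps cover at least $N/2$ observations. One of them, $I$ say, is drawn with probability at least $1-e^{-\beta/(2\rho)}\ge1-n^{-2}$. By (7), its fit is feasible. By (7) and (9), applied to the true labelling,
$$P(\tilde\theta)\le P(\hat\theta_I)\le\ell^\circ+\beta K+C(K+1)\log n.$$

Let $\mathcal N_\lambda$ be the set of feasible $\theta$ with $P(\theta)\le P^*+\lambda$. Since $P(\theta_0)\le\ell^\circ+\beta K$, Lemma 5 places both $\tilde\theta$ and $\mathcal N_{K+1}$ within distance
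$$r=(C\rho\log n/L_*)^{1/2}$$
of $\theta_0$. We may assume $r\ge N^{-1/2}$.

Use natural coordinates $\eta=(2\mu/\sigma^2,\ 1-1/\sigma^2)$. The loss of one observation is then
$$x^2-\eta\cdot(x,x^2)+a(\eta),$$
where $a$ is smooth and strongly convex near $0$. Let $\mathcal D$ be a closed disc $\{|\eta|\le Cr\}$ containing every point within $N^{-1/2}$ of the ball $\{d(\theta,\theta_0)\le r\}$.

**Lemma 6.** *On $E$, for every $\eta\in\mathcal D$, each optimal labelling has no point anomalies and exactly $K$ collective anomalies. Their endpoints are within $R_k=\lceil C\beta/\delta_k^2\rceil$ of $s_k$ and $e_k$.*

**Lemma 7.** *There is an event $E'\subset E$ of probability at least $1-Cn^{-2}$ with the following property. For each $1\le\lambda\le K+1$, a non-random disc of radius $C\sqrt{(\lambda+\log n)/N}$ contains $\mathcal N_\lambda$ on $E'$.*

**Lemma 8.** *Tile the $\eta$-plane by a fixed grid of mesh $\sqrt{\lambda/N}$, and let $\nu_\lambda$ count the tiles meeting $\mathcal N_\lambda$. Then $\mathbb E[\nu_\lambda\mathbf 1_{E'}]\le C\log n$ for all $0<\lambda\le K+1$.*

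Assumption 1 holds with $M=O(\beta)$. Let $\mathcal G$ be the intersection of $E'$, the success of the pilot, and the event of Theorem 1.

**Correctness.** On $\mathcal G$, Lemma 6 gives $\tilde K=K$. Assumption 2 gives
$$\frac{\beta^2(K+1)}n\le\frac CA,\qquad r^2\le\frac{C\rho^2(K+1)\log n}{n}\le\frac{Cr_1^2}{A^2}.$$
For large $A$, the initial box is therefore feasible and contains $\mathcal N_{K+1}$. Proposition 2 proves part 1. Since $\varepsilon\le1$, the bound on $\mathcal N_{K+1}$ and Lemma 6 prove part 3.

**Running time.** There are $O(\log(n/\varepsilon))$ levels, whose sides $h$ are non-random on $\mathcal G$.

- If $2\lambda_h>K+1$, the initial box contains only $O(r_1^2/h^2)=O(\beta^3)$ boxes of side $h$.
- Otherwise each surviving box has a corner in $\mathcal N_{2\lambda_h}$. The change of coordinates from $v$ to $\eta$ is bi-Lipschitz, so each tile of Lemma 8 holds $O(\lambda_h/(Nh^2))=O(\beta\rho)$ corners. The expected number of survivors, counted on $\mathcal G$, is $O(\beta\rho\log n)=O(\beta^2)$.

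Including the pilot, the expected number of calls to Algorithm 1 on $\mathcal G$ is $O(\beta^3\log(n/\varepsilon))$. By Theorem 1, every call takes $O(n\beta^{26})$ time. ∎

## 6 Supplementary Material

### 6.1 Proofs of the lemmata for Theorem 1

**Proof of Lemma 1.** Consider two adjacent blocks of length $w\le L$ in $(\alpha,\omega]$. They cannot extend beyond $(i+L,j]$ on both sides, so their union lies in $(\alpha,j]$ or in $(i+L,\omega]$. It is therefore not a barrier. By (4) and $\beta\le b\le w$, their fits are at distance $d\le C\sqrt{b/w}$.

Identify a fit with its first two moments, a point of $\Omega$. On compact subsets of $\Omega$, $d$ is comparable with Euclidean distance. The fit to the union of the two blocks is the midpoint of their fits. Standardising by one of the blocks shows that this midpoint is within $d$-distance $C\sqrt{b/w}$ of each fit.

The interval $(\alpha,\omega]$ contains between one and four blocks of length $L$, and they are consecutive. Let $\xi^0$ be the fit to one of them. Each block of length $w<L$ in $(\alpha,\omega]$ either is half of a block of length $2w$ in $(\alpha,\omega]$, or is adjacent to such a half. Summing a geometric series, its fit is within $d$-distance $C\sqrt{b/w}$ of $\xi^0$.

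All these fits therefore lie in a $d$-ball of constant radius about the fit to the first block, which is $(0,1)$. Let $\mathcal K$ be the convex hull of that closed ball. Comparing the metrics on $\mathcal K$, the sum over a block of length $w$ is within $C\sqrt{bw}$ of $w\xi^0$.

Finally, $(s,t]$ is a union of $O(1)$ blocks of each dyadic length up to $\min(t-s,L)$, and at most two parts of blocks of length $b$. Each such part contributes $O(b)$, because $\sum y_t^2\le Cb$ on its block. ∎

By Lemma 1, the chord slopes and weighted averages in the next two proofs are within $C\sqrt{b/L}$ of $\xi^0$. For large $C_0$, they lie in a fixed compact convex subset of $\Omega$. There the eigenvalues of $\nabla^2\psi$ lie in $[c,C]$.

**Proof of Lemma 2.** Write $\mathcal C^-(k)=-a_-\psi(\xi^-)$ and $\mathcal C^+(m)=-a_+\psi(\xi^+)$, where $a_\pm\in[L/2,4L]$ are the total weights and $\xi^\pm$ the weighted averages. Let $\bar\xi$ be the average over $(p,q]$. Lemma 1 gives
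$$a_-|\xi^--\bar\xi|=|S_p-S_k-(p-k)\bar\xi|\le C\sqrt{bw},$$
and likewise for $\xi^+$. The slope of the chord is the weighted mean of $\xi^-$ and $\xi^+$. By Taylor's theorem, the two sides of (5) differ by at most $CL|\xi^--\xi^+|^2\le e$, where $e=Cbw/L$.

At the moment of the discard test, we claim that $U(m)\le V(k',m)+e$ for every core pair $(k',m)$. If the pair was discarded earlier, this follows from (5). Otherwise it lies in an active cell, whose $k^*$ satisfies $U(m)\le V(k^*,m)\le V(k',m)+e$.

In a surviving cell, the lower bound at $(k^*,m)$ is less than $U(m)$ for some $m$. Thus $F(k^*)$ is finite, and $V(k^*,m)\le U(m)+e\le V(k',m)+2e$. ∎

**Proof of Lemma 3.** Let the pairs be $(k,m)$ and $(k',m')$, with slopes $\xi$ and $\xi'$. The chord of $(k',m)$ has slope $\xi+(\Lambda-\Lambda')(k')/(m-k')$. By convexity,
$$\mathcal C(k',m)\le-(m-k')\psi(\xi)-\nabla\psi(\xi)\cdot(\Lambda-\Lambda')(k').$$
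Substituting in (6) gives
$$F(k)-F(k')+(k-k')\psi(\xi)+\nabla\psi(\xi)\cdot(\Lambda-\Lambda')(k')\le Cbw/L.$$

Add the same inequality with the two pairs exchanged. The values of $F$ cancel. Put $v=(\Lambda-\Lambda')(t_0)$, so that $(\Lambda-\Lambda')(t)=v+(t-t_0)(\xi-\xi')$. With $B(\xi,\xi')=\psi(\xi)-\psi(\xi')-\nabla\psi(\xi')\cdot(\xi-\xi')$, the sum reads
$$(k-t_0)B(\xi,\xi')+(k'-t_0)B(\xi',\xi)+\{\nabla\psi(\xi)-\nabla\psi(\xi')\}\cdot v\le Cbw/L.$$
Both $k-t_0$ and $k'-t_0$ are at least $L$. Hence
$$cL|\xi-\xi'|^2\le Cbw/L+C|\xi-\xi'||v|.$$
It follows that $L|\xi-\xi'|\le C\sqrt{bw}$. The lemma follows because $\omega-t_0\le5L$. ∎

**Proof of Lemma 4.** Fix values of $\alpha$ and $w$. Condition on $x_1,\dots,x_{\alpha+b}$, which fixes the standardisation. Call an interval of length $2b$ *regular* if its $y_t$ are bounded in modulus by $Y=C\sqrt b$ and have empirical standard deviation at least $c_1$. Every interval of length $2b$ contains a block. So by Lemma 1, for suitable constants with $c_1\le1\le Y$, all such intervals in $(\alpha,\omega]$ are regular.

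*Step 1: one interval.* Let $R$ be an interval from Assumption 1 lying after $\alpha+b$. We find an event $Q_R$, determined by the data in $R$ and implied by regularity, such that
$$\Big|\mathbb E\Big[\mathbf 1_{Q_R}\exp\Big(\mathrm i\,\zeta\cdot\sum_{s\in R}(y_s,y_s^2)\Big)\Big]\Big|\le\exp(-c|\zeta|^2/M^7)\quad\text{for }|\zeta|\le\frac1{2Y^2}. \tag{10}$$

If $\tau/\sigma_\alpha<c_1/M$, take $Q_R=\{\hat\sigma_R\ge c_1\sigma_\alpha\}$. It has probability at most $1-1/M$, which gives (10).

Otherwise take $Q_R=\{|y|\le Y\}$, where $y=y_t$ at the distinguished time $t$ of $R$. On this event, $|\zeta_1y+\zeta_2y^2|\le1$. By independence, the left side of (10) is therefore at most
$$\mathbb E[\mathbf 1_{Q_R}\cos f(y)],\qquad f(y)=\zeta_2y^2+\zeta_1y-\vartheta,$$
for some $|\vartheta|\le1$.

With probability at least $1/M$, $y$ is at distance at least $c_1/M$ from the real parts of the roots of $f$. If also $|y|\le Y$, each root $z$ satisfies $|y-z|\ge c_1(1+|z|)/(3YM)$. When $\zeta_2\ne0$, the two roots satisfy $|\zeta|\le|\zeta_2|(1+|z_1|)(1+|z_2|)$. Hence $|f(y)|\ge c|\zeta|/M^3$. This bound is immediate when $\zeta_2=0$. Since $\cos f\le1-f^2/3$ for $|f|\le2$, we obtain (10).

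*Step 2: one line.* Fix an affine function $\Lambda$, and put $r_0=Cb\sqrt w$ with $C$ large enough that $r_0\ge\max(2Y^2,\ C_1\sqrt{bw}+1)$. Call a multiple $t\in[\alpha+b,n]$ of $w$ a *visit* if $|S_t-\Lambda(t)|\le r_0$ and all intervals of length $2b$ in $(\alpha+b,t]$ are regular.

Esseen's (1968) inequality states that a finite measure $\pi$ on $\mathbb R^2$ gives any disc of radius $r_0$ mass at most
$$Cr_0^2\int_{|\zeta|\le1/r_0}|\hat\pi(\zeta)|\,d\zeta.$$
For $\alpha+b\le s<t$, the interval $(s,t]$ contains $\lfloor(t-s)/M\rfloor$ disjoint intervals $R$. Apply the inequality to the law of $S_t-S_s$ restricted to $\bigcap_RQ_R$. By (10),
$$\mathbb P(t\text{ is a visit}\mid x_1,\dots,x_s)\le Cr_0^2M^8/(t-s).$$
This bound is trivial when $t-s<M$.

After any visit, the conditional expected number of further visits is thus at most $Cb^2M^8\log n$. Let $\kappa_0=O(M^{11})$ be an integer exceeding this. Markov's inequality, applied at successive visits as in Khas'minskii's lemma, shows that more than $2q\kappa_0$ visits occur with probability at most $2^{-q}$.

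*Step 3: all lines.* By Lemma 1, every chord has modulus $O(n)$ on $[0,n]$. On that interval it is within distance 1 of one of $O(n^4)$ fixed affine functions, namely those with integer coordinates of size $O(n)$ at $0$ and $n$. Take $q=\lceil C\log n\rceil$ and a union bound over these functions, $\alpha$ and $w$. Every time counted in the lemma, except possibly $t=\alpha$, is a visit for the approximating function. ∎

### 6.2 Proofs of the lemmata for Theorem 2

The *pieces* of a labelling are its collective anomalies, its point anomalies and its maximal typical runs. Call the first two kinds *paid*. Assign a point anomaly the mean $\mu$ and the variance $\gamma\sigma^2+(x-\mu)^2$. Its cost is then at least its loss plus $\beta'$.

On $E$, every piece of an optimal labelling at a feasible baseline has standard deviation at least $n^{-4}$. For collective anomalies this follows from $|x_{t+1}-x_t|\ge n^{-3}$, and for point anomalies from $u\ge1$. So (8) applies to the intersection of any piece with any true segment.

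Let $d_t$ be the $\bar d$-distance between the fitted and true parameters at time $t$.

**Proof of Lemma 5.** Take an optimal labelling at $\theta$, with $\hat K$ collective and $\hat O$ point anomalies. Its pieces cut the true segments into at most $2(\hat K+\hat O+K)+1$ intervals. Put $\mathcal E_H=c_0\sum_{t\in H}d_t^2$. By (8),
$$P(\theta)-\ell^\circ\ge(\beta-C\log n)\hat K+\tfrac14\beta\hat O+\sum_H\mathcal E_H-C(K+1)\log n.$$
We share out the first three terms among the true segments.

Call $t\in H$ *well fitted* if $d_t\le\delta_H/4$. Here $\delta_H$ is the least $\delta_k$ among the changes at the ends of $H$, and $\delta_H=1$ if $K=0$.

A segment with $\mathcal E_H\ge\beta$ receives $\beta$ from its own term. Otherwise, by Assumption 2b, at least three quarters of its points are well fitted. There are then three cases.

- Some well fitted point lies in a collective piece that covers the next true segment $H'$. Then $\mathcal E_{H'}\ge2\beta$, and $H$ receives $\beta$ from that surplus.
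- The first case fails, but some well fitted point lies in a collective piece. Then $H$ receives that piece's $\beta-C\log n$. No piece is used twice in this way, because its parameter cannot fit two adjacent segments well.
- No well fitted point lies in a collective piece. Then either $H$ contains at least $|H|/4\ge4$ point anomalies, which supply $\beta$, or half its points are typical. In the latter event, $\mathcal E_H\ge c_0|H|\bar d(\theta,\theta_H)^2/2$.

We conclude that
$$P(\theta)-\ell^\circ\ge\sum_H\min\{\beta,\ c|H|\bar d(\theta,\theta_H)^2\}-C(K+1)\log n. \tag{11}$$

Call $W_k$ *close* if it satisfies the inequality in Assumption 2d. Every other anomaly contributes $\beta$ to (11). If no anomaly is close, Assumption 2c gives the lemma.

If some $W_k$ is close, then $\bar d(\theta,\theta_0)^2\ge\delta_k^2/4\ge cA\rho\beta^2/L_*$. Three quarters of the gaps then contribute $\beta$ each. By Assumption 2d, the sum in (11) is at least $\beta K+\beta(K+1)/4$, which again gives the lemma. ∎

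**Proof of Lemma 6.** For $\eta\in\mathcal D$ we have $L_*d(\theta,\theta_0)^2\le C\beta/A$ and $d(\theta,\theta_0)\le\delta_k/4$ for every $k$. Call the true labelling, with parameters $\theta$ on the gaps and $\theta_k$ on $W_k$, the *reference*. By (9), on any interval meeting at most three gaps, its loss exceeds the true loss by at most $\beta/10$.

*First comparison.* Let $I$ run from the middle of $G_{k-1}$ to the middle of $G_k$. Extend it to $0$ if $k=1$ and to $n$ if $k=K$. If an end of $I$ cuts a collective piece and leaves fewer than $l$ of its points on the outer side, move that end outwards to the end of the piece.

Replace the optimal labelling on $I$ by the reference, keeping all parameters outside $I$. This removes the $J$ paid pieces contained in $I$. It adds at most two penalties, one for $W_k$ and one for a piece cut in two. Optimality and (8) give
$$c_0\sum_{t\in I}d_t^2+J\beta/2-C(J+1)\log n\le3\beta.$$
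Hence $\sum_{t\in H}d_t^2\le C\beta$ for every true segment when $K\ge1$, and $O(1)$ pieces meet $W_k$.

Some piece $\Pi_k$ therefore contains at least $c|W_k|\ge l$ points of $W_k$, and its parameter is within $\delta_k/4$ of $\theta_k$. It must be collective. Each of its points in an adjacent gap has $d_t\ge\delta_k/2$, so there are at most $C\beta/\delta_k^2$ of them. This is less than a quarter of either gap. In particular, the $\Pi_k$ are distinct.

*Second comparison.* Replace the labelling by the reference from the start of $\Pi_k$ to the end of $\Pi_{k+1}$. If $J$ paid pieces lie between these two, optimality and (8) give
$$2\beta+J\beta/2-C(J+1)\log n\le2\beta+\beta/10.$$
So $J=0$. The same argument applies before $\Pi_1$ and after $\Pi_K$, and to the whole series when $K=0$.

Thus the $\Pi_k$ are the only paid pieces. The points of $W_k\setminus\Pi_k$ are typical and have $d_t\ge\delta_k/2$, so they too number at most $C\beta/\delta_k^2$. ∎

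**Proof of Lemma 7.** The windows $V_k=(s_k-R_k,e_k+R_k]$ are disjoint. Their complement $T_0$ lies in the gaps and has at least $N/2$ points. By Lemma 6, on $E$ and for $\eta\in\mathcal D$,
$$P(\eta)=\sum_{t\in T_0}x_t^2-\eta\cdot Z+|T_0|a(\eta)+\sum_kf_k(\eta),\qquad Z=\sum_{t\in T_0}(x_t,x_t^2), \tag{12}$$
where
$$f_k(\eta)=\min_{|s-s_k|,\,|e-e_k|\le R_k}\big\{\ell_{V_k\setminus(s,e]}(\theta)+\mathcal C(s,e)+\beta\big\}.$$
These definitions also make sense off $E$, and $Z,f_1,\dots,f_K$ are independent.

*The gradient.* Take the minimising $(s,e)$ in $f_k$, with ties broken in a fixed order. Let $\Psi_k(\eta)$ be the sum of $(y,y^2-1)$ over $V_k\setminus(s,e]$, where now $y=(x-\mu)/\sigma$. On $E$,
$$|\Psi_k(\eta)|\le C\big(R_k\delta_k+\sqrt{R_k\log n}+\log n\big)\le g_k:=C\beta/\delta_k.$$
Redefine $\Psi_k(\eta)$ as zero whenever its modulus exceeds $g_k$. Assumption 2b gives $\sum_kg_k^2\le CN/(A\rho)$.

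On $E$, the cost of the selected optimal labelling has gradient
$$\Gamma(\eta)=|T_0|\nabla a(\eta)-Z-\begin{pmatrix}\sigma&0\\2\mu\sigma&\sigma^2\end{pmatrix}\sum_k\Psi_k(\eta).$$

*Its mean is strongly monotone.* By equivariance, $\Psi_k(\eta)$ is a fixed function of the standardised observations $(x_t-\mu)/\sigma$, $t\in V_k$. Since $\Delta_k\le D$, Pinsker's inequality bounds the total variation distance between their laws at $\eta$ and $\eta'$ by $C\sqrt{|V_k|}\,|\eta-\eta'|$.

The expectation of the last term of $\Gamma$ is therefore Lipschitz, with constant at most
$$C\sum_kg_k\sqrt{|V_k|}\le C\sqrt{\frac{nN}{A\rho}}\le\frac{CN}{\sqrt A}.$$
For large $A$, strong convexity of $a$ gives
$$|\mathbb E\Gamma(\eta)-\mathbb E\Gamma(\eta')|\ge cN|\eta-\eta'|\qquad\text{on }\mathcal D. \tag{13}$$

*Concentration.* Let $E'$ be the part of $E$ on which $Z$, and $\sum_k\Psi_k(\eta)$ for each $\eta\in\mathcal D\cap N^{-1/2}\mathbb Z^2$, are within $C\sqrt{N\log n}$ of their means. Chernoff's and Hoeffding's inequalities give $\mathbb P(E')\ge1-Cn^{-2}$.

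*Localisation.* The cost of a labelling as in Lemma 6 has Hessian $O(N)$ on a fixed neighbourhood of $0$, and is at least $P^*$ there. Suppose that its value at $\eta\in\mathcal D$ is at most $P^*+\lambda$, with $\lambda=O(K+1)$. A step of length $\sqrt{\lambda/N}$ against the gradient stays in that neighbourhood. The gradient is therefore $O(\sqrt{N\lambda})$.

Now let $\eta\in\mathcal N_\lambda$ with $1\le\lambda\le K+1$, and let $\eta'\in\mathcal D$ be the nearest lattice point. The gradient bound at $\eta$ gives $P(\eta')\le P^*+C\lambda$. Applying it again at $\eta'$ gives $|\Gamma(\eta')|\le C\sqrt{N\lambda}$. On $E'$ it follows that
$$|\mathbb E\Gamma(\eta')|\le C\sqrt{N(\lambda+\log n)}.$$
By (13), the points of $\mathcal D$ with this property form a non-random set of diameter $O(\sqrt{(\lambda+\log n)/N})$. ∎

**Proof of Lemma 8.** For $\lambda\ge1$ the claim follows from Lemma 7. Let $\lambda<1$, and let $\mathcal D_1$ be the intersection of $\mathcal D$ with the closed disc that Lemma 7 gives for $\mathcal N_1$.

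Rescale by $u=\sqrt N\eta$ and $z=(Z-\mathbb EZ)/\sqrt N$. Up to a constant, the right side of (12) is $\phi(u)-u\cdot z$, where the function $\phi$ is independent of $z$. The vector $z$ has bounded density, because a Gaussian sample mean and variance are independent with normal and chi-squared laws.

Condition on $\phi$. Let $\mathcal M(z)$ be the set of points of $\sqrt N\mathcal D_1$ at which $\phi(u)-u\cdot z$ is within $\lambda$ of its minimum over that set. On $E'$ we have $\sqrt N\mathcal N_\lambda\subset\mathcal M(z)$ and $|z|\le C\sqrt{\log n}$.

If $u\in\mathcal M(z)$ and $u'\in\mathcal M(z')$, adding the two defining inequalities gives $(u-u')\cdot(z-z')\ge-2\lambda$. Hence
$$|u-u'|^2\le|(u+z)-(u'+z')|^2+4\lambda. \tag{14}$$

The rescaled tiles have side $\sqrt\lambda$. Let $u_i$ be the centre of tile $i$, and let $B_i$ be the set of $z$ with $|z|\le C\sqrt{\log n}$ for which $\mathcal M(z)$ meets that tile.

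By (14), the sets $u_i+B_i$ and $u_j+B_j$ can intersect only if $|u_i-u_j|\le C\sqrt\lambda$. So each point of the plane belongs to $O(1)$ of these sets. They all lie in one disc of radius $C\sqrt{\log n}$. Therefore
$$\sum_i\mathbb P(z\in B_i\mid\phi)\le C\sum_i\operatorname{area}(B_i)\le C\log n.$$
Taking expectations completes the proof. ∎
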